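# Approximability of Equilibria in First-Price Auctions under Arbitrary Tie-Breaking Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first-price auctions with $n$ bidders, $m$ bids and independent continuous values. We give a randomized algorithm that finds a well-supported $\epsilon$-equilibrium under *every* tie-breaking rule, accessed as a black box, in time $\mathrm{poly}(n,m)\cdot 2^{\tilde O(1/\epsilon^2)}$. The exponent $2$ is optimal, already for trilateral rules and three bids, assuming the quasilinear PCP for PPAD and the randomized exponential time hypothesis for PPAD.

For multiplicative error we find a sharp threshold. Under a trilateral rule with $n\ge4$, the all-zero profile gives every type a $1/n$ fraction of its best-response utility. Guaranteeing $(1+c)/n$ is PPAD-hard for every constant $c\in(0,1]$.

The algorithm extends to all finite Bayesian games in which players compete for prizes of bounded total value and types are independent or boundedly correlated. For fixed accuracy and a fixed number of actions, its time in the oracle model is nearly linear in the total number of types.

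## 1 Introduction

When the bids in a first-price auction are discrete, ties occur with positive probability, and the rule that resolves them affects the equilibria. Chen and Peng [CP23] showed that this rule can encode hard computational problems. They studied independent values and *trilateral* rules, which are arbitrary on ties of at most three bidders and uniform on larger ties. They proved that finding a Bayesian Nash equilibrium with inverse-polynomial error is PPAD-complete. For the uniform rule they gave a polynomial-time approximation scheme (PTAS).

These results leave the approximability of the general problem open. The reduction needs polynomially small error, because it makes every ordinary bidder almost always inactive. The algorithm needs the uniform rule, because it treats the auction as an anonymous game. A general rule has no symmetry and has exponentially many entries. Constant error is already PPAD-hard when priors are subjective [FGHLP23] or correlated [CCC+26], so one might expect a well-chosen rule to have the same effect.

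We show that no rule does so for additive error, and that trilateral rules do so for multiplicative error.

### 1.1 Our results

An $\epsilon$-BNE is a *well-supported* approximate equilibrium: every value of every bidder is within $\epsilon$ of a best response. The *total regret* of a profile is the sum of all bidders' expected gains from deviating. Section 2 gives the definitions.

**Theorem 1.1 (PTAS under arbitrary tie-breaking).** *Consider a first-price auction with $n$ bidders, $m$ bids, independent continuous values given by CDF oracles, and any tie-breaking rule given by an oracle. For $\epsilon\in(0,1)$, a randomized algorithm finds, with probability at least $2/3$, a pure, monotone, non-overbidding $\epsilon$-BNE of total regret at most $\epsilon$. It runs in time*
$$O(nm)+n^2\log n\cdot 2^{\tilde O(1/\epsilon^2)}$$
*and makes $n\log n\cdot\mathrm{poly}(1/\epsilon)$ queries to the rule in expectation.*

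Apart from its use of randomness, this improves on [CP23] even for the uniform rule. Their analysis gives a doubly exponential dependence on $1/\epsilon$. It also bounds only each bidder's regret averaged over her value, and their conversion to an $\epsilon$-BNE loses a factor of $n$.

The dependence on $\epsilon$ is essentially optimal under Hypothesis 2.3. That hypothesis follows from the quasilinear PCP for PPAD and the randomized exponential time hypothesis (ETH) for PPAD.

**Theorem 1.2 (Matching lower bound).** *Assume Hypothesis 2.3 and fix $c>0$. No randomized algorithm finds an $\epsilon$-BNE in time $\mathrm{poly}(L)\cdot2^{O(1/\epsilon^{2-c})}$, where $L$ is the input length. This holds for three bids, trilateral rules and independent values with piecewise-constant densities.*

In an *$\alpha$-relative BNE*, every value of every bidder earns at least $\alpha$ times its best-response utility.

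**Theorem 1.3 (Multiplicative threshold).** *Under a trilateral rule with $n\ge4$ bidders, the all-zero profile is a $(1/n)$-relative BNE. For every constant $c\in(0,1]$, finding a $((1+c)/n)$-relative BNE is PPAD-hard. This holds for four bids, trilateral rules and independent values with piecewise-constant densities.*

The main part of our algorithm uses only the fact that the surplus to be shared is bounded. In a *prize game*, each player pays a cost determined by her own type and action. She also receives a nonnegative prize that may depend arbitrarily on everybody's types and actions. The prizes sum to at most $S$. A parameter $\rho\ge1$ bounds the correlation between types, and $\rho=1$ for independent types.

**Theorem 1.4 (Prize games).** *Consider a prize game given by oracles (Definition 2.2), with $N$ types in total, at most $m$ actions per type, total prize $S$ and correlation $\rho$. A randomized algorithm runs in time*
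$$N\log N\cdot\exp\big(\tilde O(\rho S\log^2m/\epsilon^2)\big)$$
*and finds, with probability at least $2/3$, a mixed profile in which every type has regret at most $\epsilon$. If all costs are zero, every action in the support is an $\epsilon$-best response.*

The number of players does not appear in the exponent. For finite type and message spaces and values in $[0,1]$, the theorem covers every mechanism for $k$ items in which losers pay nothing and winners pay between zero and their value ($S=k$). It also covers single-prize all-pay auctions and contests with any rule for selecting the winner ($S=1$).

Each parameter in the exponent is needed:

- Games with $S$ players and two actions require $2^{\Omega(S)}$ queries [Rub16].
- Two-player games require time $m^{\log^{1-o(1)}m}$ under ETH for PPAD [Rub16].
- With unrestricted $\rho$, constant $\epsilon$ is PPAD-hard for $S=1$ and $m=3$ [CCC+26].

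Our hardness results use non-uniform rules and the well-supported notions above. They give no lower bound for the uniform rule.

### 1.2 Related work

**First-price auction.** Filos-Ratsikas et al. [FGHLP23] proved PPAD- and FIXP-completeness for subjective priors. Later work gave approximation schemes for a fixed number of bidders and for symmetric bidders [FGHK24, FGHK25], and then efficient algorithms for i.i.d. values [FGHK26]. Chen et al. [CCC+26] proved PPAD-completeness at constant error for discrete correlated priors. All of these papers use uniform tie-breaking.

The closest work is [CP23]. From it we take the model, the rounding of bids, the monotone rearrangement of strategies, and the use of a pivot bidder who absorbs the remainder of a three-way tie.

**Equilibrium computation.** Sampling from an unknown equilibrium underlies the $m^{O(\log m/\epsilon^2)}$ algorithm for two players [LMM03], its extension to many players [BBP17], and algorithms for smooth equilibria [DGHS24]. These algorithms are exponential in the number of players. Approximation schemes for many players are known under structural assumptions, such as anonymity [DP15] or the Tullock form of a contest [Tul26].

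Our algorithm is a variant of smooth fictitious play [FL95] with the product weights of [CMS07], analyzed against a logit equilibrium [MP95]. Golowich [Gol26] studies the fine-grained complexity of two-player games, also by reducing from a variational inequality. The encoding in our lower bound is a form of Kashin's representation [LV10]. Hardness of relative approximation for two-player games is due to Daskalakis [Das13].

### 1.3 Technical overview

**Predicting an equilibrium.** Fix a logit equilibrium with inverse temperature $\eta\approx\epsilon^{-1}\log m$. Suppose we see $r$ plays drawn from it and let every type respond to them. The resulting profile predicts the next play with expected KL divergence $O(\eta^2S/r)$ when types are independent. The reason is that the second moment of a prize is at most its mean, and the means sum to at most $S$.

Over $T$ rounds the divergences add up to $O(\eta^2S\log T)$. Hence a process that responds to *its own* past plays ends near the equilibrium with probability $T^{-O(\eta^2S)}$. We restart this process until it succeeds.

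**Encoding $1/\epsilon^2$ variables.** If $k$ bidders are each active with probability about $1/k$, then one of them changes another's utility by only $1/k$. A direct reduction therefore needs $\epsilon\approx1/k$. We add relay bidders, each of whom responds to a signed sum of all $k$ variables. Such sums have size about $\sqrt k$, so accuracy $1/\sqrt k$ suffices.

**Separating scales.** For multiplicative error, three pivots force one another onto three different bids. Every other bidder then earns almost all of her utility from small ties with a pivot. The shares in these ties implement logic gates with polynomially large gaps.

## 2 Preliminary

**Notation.** We write $\mathrm{KL}$ for relative entropy in nats, $\mathrm{TV}$ for total variation distance, and $\|\cdot\|$ for the Euclidean norm. The symbol $\tilde O(x)$ hides factors polylogarithmic in $x$. Auxiliary parameters are local to each proof.

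### 2.1 Model

There are $n\ge2$ bidders and a set $\mathcal B\subset[0,1]$ of $m$ bids that contains $0$. Bidder $i$ draws her value independently from a continuous CDF $F_i$ on $[0,1]$. If $W$ is the set of highest bidders, the winner is drawn from a distribution $\Gamma(W)$ on $W$ and pays her bid. A query to the rule returns $\Gamma(W)$. The rule is *trilateral* if $\Gamma(W)$ is uniform whenever $|W|\ge4$.

A strategy is a nondecreasing map $s_i:[0,1]\to\mathcal B$ with $s_i(v)\le v$. Given the others' strategies, let $x_i(b)$ be the probability that $i$ wins with bid $b$, and let $u_i(v,b)=(v-b)x_i(b)$. Under every rule $x_i$ is nondecreasing: whenever $b$ can win, a higher bid wins outright.

**Definition 2.1.** The *regret* of bid $b$ at value $v$ is $r_i(v,b)=\max_{b'}u_i(v,b')-u_i(v,b)$. For a profile $s$:

- $s$ is an *$\epsilon$-BNE* if $r_i(v,s_i(v))\le\epsilon$ for all $i$ and all $v\in[0,1]$.
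- Its *total regret* is $\sum_i\mathbb E\,r_i(v_i,s_i(v_i))$.
- $s$ is an *$\alpha$-relative BNE* if $u_i(v,s_i(v))\ge\alpha\max_bu_i(v,b)$ for all $i$ and $v$.

**Definition 2.2 (Prize game).** Each player $i$ has finitely many types, and there are $N\ge2$ types in total. Each type has a nonempty set of at most $m$ actions, where $m\ge2$. The type profile is drawn from a prior $\mathcal D$.

A *play* $\omega=(t_j,a_j)_j$ lists all types and actions. Player $i$ receives $g_i(\omega)-c_i(t_i,a_i)$, where $g_i,c_i\in[0,1]$. For some $S\ge1$, every play satisfies $\sum_ig_i(\omega)\le S$.

Type $t$ of player $i$ assigns probability $d_i(t,t_{-i})\,\mathcal D_{-i}(t_{-i})$ to $t_{-i}$. This belief is the conditional distribution whenever $\mathcal D_i(t)>0$. We require $d_i\le\rho$, and for independent types we take $d_i\equiv1$. An algorithm may sample from $\mathcal D$ and evaluate $g_i$, $c_i$, $d_i$ and $\mathcal D_i$.

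Our running times count oracle calls and arithmetic operations. For explicit trilateral rules and piecewise-constant densities, the algorithm of Theorem 1.1 uses only rationals of length polynomial in the input length and $1/\epsilon$. In the hardness results, strategies are given by rational thresholds.

### 2.2 Complexity assumption

The problem $\kappa$-VI has as input a rational $k\times k$ matrix $A$, whose rows and columns have $\ell_1$-norm at most $1$, and a rational vector $d\in[-1,1]^k$. It asks for $y\in[0,1]^k$ such that
$$\langle y'-y,\,Ay+d\rangle\le\kappa k\qquad\text{for all }y'\in[0,1]^k.$$

**Hypothesis 2.3.** *There is a constant $\kappa\in(0,1)$ such that, for every $c>0$, no randomized algorithm solves $\kappa$-VI in time $\mathrm{poly}(L)\cdot2^{O(k^{1-c})}$, where $L$ is the input length.*

Consider a two-action polymatrix game of degree three. After scaling by a constant, the advantage of action $1$ for player $j$ has the form $(Ay+d)_j$. A solution of $\kappa$-VI has average regret at most $\kappa$. By Markov's inequality, it is a weak approximate equilibrium in the sense of Babichenko, Papadimitriou and Rubinstein [BPR16].

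Hypothesis 2.3 therefore follows from their two conjectures: the quasilinear PCP for PPAD, and ETH for PPAD, read for randomized algorithms. A proof of the former has recently been announced [OAI26]. Only Theorem 1.2 uses the hypothesis.

## 3 PTAS

We prove Theorem 1.4 in Section 3.1 and deduce Theorem 1.1 in Section 3.2.

### 3.1 Prize games

A *coordinate* is a triple $e=(i,t,a)$ of a player, a type and an action. Its cost is $c_e=c_i(t,a)$. A mixed profile $\sigma$ lets type $t$ of player $i$ choose $a$ with probability $\sigma_e$, and induces a distribution $P_\sigma$ on plays. Define
$$X_e(\omega)=d_i(t,t_{-i})\,g_i\big((t,a),\omega_{-i}\big)\in[0,\rho],\qquad U^\sigma_e=\mathbb E_{P_\sigma}X_e,\qquad\mu^\sigma_e=\mathcal D_i(t)\,\sigma_e.$$
Thus $U^\sigma_e\in[0,1]$ is the expected prize of action $a$ for type $t$. Directly from the definitions,
$$\sum_e\mu_e^\sigma U_e^\sigma\le S,\tag{1}$$
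$$|U_e^\sigma-U_e^{\sigma'}|\le\rho\cdot\mathrm{TV}(P_\sigma,P_{\sigma'}),\tag{2}$$
$$\mathrm{KL}(P_\sigma\|P_{\sigma'})=\sum_{i,t}\mathcal D_i(t)\,\mathrm{KL}(\sigma_{i,t}\|\sigma'_{i,t}).\tag{3}$$

We use the parameters
$$\gamma=\frac{\epsilon}{11},\qquad\delta=\frac\gamma\rho,\qquad\eta=\Big\lceil\frac1\gamma\ln\frac{4m^2S}{\gamma\delta}\Big\rceil,\qquad T=\Big\lceil\frac{10\rho\eta^2S}{\delta^2}\Big\rceil,$$
$$K=\rho\eta^2S(2+\ln T),\qquad J=\lceil12\exp(20K)\rceil,\qquad R=\lceil\delta^{-2}\ln(40JNm)\rceil.$$

By Brouwer's theorem there is a profile $\sigma^*$ that satisfies, for each type,
$$\sigma^*_e\propto\exp\big(\eta(U_e^{\sigma^*}-c_e)\big).$$
We write $P^*,U^*,\mu^*$ for the associated objects. They are used only in the analysis.

**Step 1: Responding to a history.** For a sequence of plays $h=(\omega^1,\dots,\omega^r)$, define the profile $\sigma^h$ by
$$\sigma^h_e\propto\exp(-\eta c_e)\,Y_e,\qquad Y_e=\prod_{l=1}^r\Big(1+\frac\eta rX_e(\omega^l)\Big).$$
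For the empty history, $Y_e=1$.

**Lemma 3.1.** *Let $h$ consist of $r$ independent plays from $P^*$. Then $\mathbb E\,\mathrm{KL}(P^*\|P_{\sigma^h})$ is at most $\eta S$ if $r=0$, and at most $\rho\eta^2S/(2r)$ if $r\ge1$.*

*Proof.* Fix a type $t$ of player $i$, and let $e$ range over its coordinates. The costs cancel, and
$$\mathrm{KL}(\sigma^*_{i,t}\|\sigma^h_{i,t})=\sum_e\sigma^*_e\,(\eta U_e^*-\ln Y_e)+\ln\sum_e\sigma_e^*\,Y_e\exp(-\eta U_e^*).$$
Independence gives $\mathbb EY_e\le\exp(\eta U_e^*)$. By Jensen's inequality, the last term has nonpositive expectation.

If $r=0$, then $\eta U_e^*-\ln Y_e=\eta U_e^*$. If $r\ge1$, the inequalities $\ln(1+x)\ge x-x^2/2$ and $X_e^2\le\rho X_e$ give
$$\mathbb E[\eta U^*_e-\ln Y_e]\le\frac{\rho\eta^2}{2r}\,U_e^*.$$
Summing over types with (3) and applying (1) proves the lemma. ∎

**Step 2: Generating candidates.** The algorithm draws type profiles $\mathbf t=(t^1,\dots,t^T)$ independently from $\mathcal D$, once.

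A *run* builds a history as follows. For $r=1,\dots,T$, the play $\omega^r$ has types $t^r$, and its actions are drawn from the response to $(\omega^1,\dots,\omega^{r-1})$. The response to the full history is the run's *candidate*. The algorithm performs $J$ runs with the same $\mathbf t$ and independent randomness for the actions.

Call a candidate $\sigma$ *good* if $\mathrm{KL}(P^*\|P_\sigma)\le\delta^2$.

**Lemma 3.2.** *With probability at least $3/4$, some candidate is good.*

*Proof.* Let $P$ be the law of $T$ independent plays from $P^*$, and let $Q$ be the law of one run. The chain rule and Lemma 3.1 give
$$\mathrm{KL}(P\|Q)\le\eta S+\sum_{r=1}^{T-1}\frac{\rho\eta^2S}{2r}\le K.$$
Let $G$ be the set of histories whose candidate is good. Lemma 3.1 and Markov's inequality give $P(G)\ge19/20$.

The types have the same law under $P$ and $Q$. So the laws conditioned on $\mathbf t$ satisfy $\mathbb E\,\mathrm{KL}(P_{\mathbf t}\|Q_{\mathbf t})\le K$. By Markov's inequality, with probability at least $4/5$ over $\mathbf t$ we have both
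$$\mathrm{KL}(P_{\mathbf t}\|Q_{\mathbf t})\le10K\qquad\text{and}\qquad P_{\mathbf t}(G)\ge\tfrac12.$$
For such $\mathbf t$, data processing gives
$$10K\ge P_{\mathbf t}(G)\ln\frac1{Q_{\mathbf t}(G)}-\ln2,$$
so $Q_{\mathbf t}(G)\ge\exp(-20K)/4$. All $J$ runs then miss $G$ with probability at most $\exp(-3)<1/20$. ∎

**Step 3: Testing and repairing.** The algorithm draws $R$ further type profiles, once. It plays each candidate $\sigma$ on these profiles with fresh randomness, and lets $\tilde U_e$ be the average of $X_e$ over the $R$ plays.

The candidates are independent of these profiles. By Hoeffding's inequality and a union bound, with probability at least $19/20$,
$$|\tilde U_e-U_e^\sigma|\le\gamma\quad\text{for all candidates and all coordinates.}\tag{4}$$

Call an action *bad* if its estimated payoff $\tilde U_e-c_e$ is more than $5\gamma$ below the best estimated payoff of its type. Let $\theta=0$ if all costs are zero, and $\theta=\gamma$ otherwise.

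We *repair* every type that puts probability greater than $\theta$ on bad actions, by moving that probability to an action of best estimated payoff. Let $\sigma'$ be the resulting profile. Let $E$ be the set of bad coordinates of repaired types, and let $q=\sum_{e\in E}\mu_e^\sigma$. The candidate is *accepted* if $q\le\delta$. The algorithm outputs $\sigma'$ for any accepted candidate.

**Lemma 3.3.** *Suppose (4) holds. Then every accepted candidate yields a profile as required in Theorem 1.4, and every good candidate is accepted.*

*Proof.* Let $\sigma$ be accepted. A union bound over players gives $\mathrm{TV}(P_\sigma,P_{\sigma'})\le q\le\delta$. By (2) and (4), $|\tilde U_e-U_e^{\sigma'}|\le2\gamma$ for all $e$. Hence each action that is not bad is a $9\gamma$-best response to $\sigma'$.

Under $\sigma'$, every type puts probability at most $\theta$ on bad actions, and payoffs lie in $[-1,1]$. So its regret is at most $9\gamma+2\theta\le\epsilon$. When $\theta=0$, no bad action is played.

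Now let $\sigma$ be good. Pinsker's inequality, (2) and (4) give $|\tilde U_e-U_e^*|\le2\gamma$. So a bad action is more than $\gamma$ from optimal against $\sigma^*$. Under $\sigma^*$, each type therefore plays bad actions with probability at most
$$m\exp(-\eta\gamma)\le\zeta:=\frac{\gamma\delta}{4mS}.$$

Let $q^*=\sum_{e\in E}\mu_e^*$. The inequality $\sum_a(\sqrt{p_a}-\sqrt{p'_a})^2\le\mathrm{KL}(p\|p')$ and (3) imply $\sum_e(\sqrt{\mu_e^*}-\sqrt{\mu^\sigma_e})^2\le\delta^2$. Hence
$$q\le2q^*+2\delta^2.$$

*Case 1: $\theta=\gamma$.* A repaired type plays bad actions with probability above $\gamma$ under $\sigma$, and at most $\zeta\le\gamma/4$ under $\sigma^*$. Thus $q^*\le q/4$, and $q\le4\delta^2\le\delta$.

*Case 2: $\theta=0$.* Payoffs are nonnegative, so a repaired type has a best action with $U_e^*>\gamma$. This action has probability at least $1/m$ under $\sigma^*$. By (1), the probabilities $\mathcal D_i(t)$ of the repaired types sum to at most $mS/\gamma$. Thus $q^*\le\zeta mS/\gamma=\delta/4$, and $q\le\delta/2+2\delta^2\le\delta$. ∎

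*Proof of Theorem 1.4.* By Lemmas 3.2 and 3.3, the algorithm succeeds with probability at least $3/4-1/20>2/3$. It takes time $O(JNm(T^2+R))=N\log N\cdot\exp(O(K))$, and $K=\tilde O(\rho S\log^2m/\epsilon^2)$. ∎

### 3.2 First-price auctions

First, mix each value distribution with the uniform distribution on $[0,1]$, giving the latter weight $\nu=\epsilon/(6n^2)$. For any fixed profile, this changes each regret by at most $2n\nu$ and the total regret by at most $3n^2\nu=\epsilon/2$. We may therefore assume that every $F_i$ is strictly increasing, and aim for error $\epsilon/2$ in both guarantees.

Let $\lambda=\lceil2\ln(8/\epsilon)\rceil$ and $\xi=\epsilon/(12\lambda)$. Write $\lfloor v\rfloor_{\mathcal B}$ for the largest bid not exceeding $v$.

**Step 1: Fixing low values.** Let $b^*$ be the largest bid with $\sum_i\Pr[v_i\ge b^*]\ge\lambda$, or $b^*=0$ if there is none. Call a value $v$ *free* if $\lfloor v\rfloor_{\mathcal B}>b^*$. The expected number of bidders with free values is less than $\lambda$.

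Every value that is not free will bid $\lfloor v\rfloor_{\mathcal B}$, and every free value will bid at least $b^*$. So each value $v$ bids at least $\ell(v):=\min\{\lfloor v\rfloor_{\mathcal B},b^*\}$. A bid below $\ell(v)$ then wins for bidder $i$ with probability at most
$$\pi_i(v):=\Pr[\ell(v_j)<\ell(v)\text{ for all }j\ne i].$$

**Lemma 3.4.** *We have $\pi_i(v)\le\epsilon/4$ for all $i$ and $v$, and $\sum_i\mathbb E\,\pi_i(v_i)\le\epsilon/4$.*

*Proof.* If $b^*=0$, all these quantities vanish. Otherwise, let $Z$ count the bidders with value at least $b^*$. Then
$$\Pr[Z\le1]\le2\,\mathbb E\,2^{-Z}\le2\exp(-\lambda/2)\le\epsilon/4.$$
The event defining $\pi_i(v)$ implies $Z\le1$, which proves the first claim. The events "$\ell(v_j)<\ell(v_i)$ for all $j\ne i$" also imply $Z\le1$, and they are disjoint for different $i$. This proves the second claim. ∎

**Step 2: Rounding bids and values.** Let $\mathcal B'$ consist of $b^*$ and the largest bid above $b^*$ in each interval $((l-1)\xi,l\xi]$ that contains one. Partition the free values into $O(1/\xi)$ left-closed intervals of length at most $\xi$, called *cells*. Choose them so that every bid of $\mathcal B'\setminus\{b^*\}$ is the left endpoint of a cell.

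Define a prize game with zero costs in which each bidder has the following types.

- One type represents $v<b^*$. It stays out and receives no prize.
- One type represents $\lfloor v\rfloor_{\mathcal B}=b^*$. It must bid $b^*$ and receives no prize.
- Each cell is a type. If its left endpoint is $w$, it chooses $b\in\mathcal B'$ with $b\le w$, and its prize is $w-b$ times its share of the item.

This game has $S=\rho=1$ and $O(1/\xi)$ actions per type. Apply Theorem 1.4 with accuracy $\xi$, and let each free value use the mixed action of its cell. Bids in $\mathcal B'$ have the same winning probabilities in the game and in the auction.

**Lemma 3.5.** *In this randomized profile, every bid used by any value has regret at most $\epsilon/4$. The total regret is at most $\epsilon/2$.*

*Proof.* All utilities are nonnegative, and a deviation below $\ell(v)$ earns at most $\pi_i(v)$. A value that is not free has no other profitable deviation.

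Let $v$ be free. Its bid is within $2\xi$ of the best bid in $\mathcal B'$, because rounding the value changes utility differences by at most $\xi$. Consider a deviation $b>b^*$, and choose $b'\in\mathcal B'$ with $b\le b'\le b+\xi$. If $b'\le v$, monotonicity of $x_i$ gives $u_i(v,b')\ge u_i(v,b)-\xi$. If $b'>v$, then $u_i(v,b)\le\xi$.

So the regret at a free value is at most $\max\{\pi_i(v),3\xi\}\le\epsilon/4$. By Lemma 3.4, the total regret is at most $\epsilon/4+3\xi\lambda=\epsilon/2$. ∎

**Step 3: Sorting the bids.** Let $\beta_i$ be the random bid of bidder $i$, with CDF $G_i$. Define
$$s_i(v)=\min\{b\in\mathcal B:G_i(b)\ge F_i(v)\}.$$
The algorithm outputs the tables $G_i$, so evaluating $s_i$ takes one call to $F_i$.

**Lemma 3.6.** *The profile $s$ is a pure, monotone, non-overbidding $(\epsilon/2)$-BNE of total regret at most $\epsilon/2$.*

*Proof.* Each $s_i$ is monotone and has the same bid distribution as $\beta_i$. Hence all the functions $x_i$ are unchanged. Since $\beta_i\le v_i$, we have $G_i(\lfloor v\rfloor_{\mathcal B})\ge F_i(v)$, so $s_i(v)\le v$.

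Among couplings of a value and a bid with given marginals, the monotone coupling maximizes $\mathbb E[v_ix_i(\beta_i)]$. The expected payment depends only on the marginals. Thus the total regret does not increase.

Now fix $v>0$ and let $b=s_i(v)$, so that $\Pr[\beta_i<b]<F_i(v)\le G_i(b)$. Suppose first that the second inequality is strict. Then the randomized strategy uses value–bid pairs $(v_0,b)$, $(v_1,b_1)$ and $(v_2,b_2)$ with
$$v_1\le v\le v_2\qquad\text{and}\qquad b_2\le b\le b_1.$$
Each of these pairs has regret at most $\epsilon/4$. Also, the advantage of a higher bid over a lower one is nondecreasing in the value.

Suppose $v_0\le v$. Comparing with $v_0$ shows that, at value $v$, no bid below $b$ beats $b$ by more than $\epsilon/4$. In particular, $b_2$ does not. Comparing with $v_2$ shows that, at value $v$, no bid above $b$ beats $b_2$ by more than $\epsilon/4$. Hence $r_i(v,b)\le\epsilon/2$. The case $v_0>v$ is symmetric, using $(v_1,b_1)$.

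If $F_i(v)=G_i(b)$, the same bound follows by approaching $v$ from the left. At $v=0$ the regret is zero. ∎

**Step 4: Counting queries.** The algorithm of Section 3.1 samples only $T+R=\mathrm{poly}(1/\epsilon)\log n$ type profiles. Every prize it evaluates concerns one of these profiles and one deviating bidder $i$.

Suppose the profile has $f$ free bidders. Any tie set that must be queried consists of $i$, a subset of the free bidders, and either all or none of the bidders fixed at $b^*$. There are at most $2n\cdot2^f$ such sets. By independence,
$$\mathbb E\,2^f\le\exp(\lambda)=O(1/\epsilon^2).$$
Storing the answers therefore gives the query bound of Theorem 1.1.

Finding $b^*$ and tabulating the CDFs at all bids takes $O(nm)$ time. The prize game has $O(n/\xi)$ types, and a prize can be evaluated in $O(n)$ time. Theorem 1.4 then gives the stated running time, which completes the proof of Theorem 1.1. ∎

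## 4 A matching lower bound

We prove Theorem 1.2 through an intermediate problem.

A *linear game* has a set $I$ of players, positive weights $\pi_i$ that sum to $1$, and coefficients $c_i,a_{il}\in[-1,1]$. The *incentive* of player $i$ at $z\in[0,1]^I$ is
$$\Phi_i(z)=c_i+\sum_{l\ne i}a_{il}\pi_lz_l.$$
We call $z$ a *$\xi$-solution* if $\Phi_i(z)>\xi$ implies $z_i=1$, and $\Phi_i(z)<-\xi$ implies $z_i=0$.

### 4.1 Construction of first-price auctions

**Lemma 4.1.** *There is an absolute constant $C$ with the following property. Given a linear game and $\epsilon$ with $\max_i\pi_i\le\epsilon\le1/C$, one can construct in polynomial time an auction whose $\epsilon$-BNE yield $C\epsilon$-solutions. The auction has $2|I|+1$ bidders, three bids, piecewise-constant densities and a trilateral rule.*

*Proof.* We first choose a constant $\mu$. Let $\mathrm{Po}(M)$ denote a Poisson variable of mean $M$. For $M\in[0,2\mu]$, put
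$$X_1(M)=\frac{e^{-M}}2\,\mathbb E\frac1{1+\mathrm{Po}(2\mu-M)},\qquad X_2(M)=\frac12\,\mathbb E\Big[\frac1{1+\mathrm{Po}(M)}+\frac1{2+\mathrm{Po}(M)}\Big],$$
$$\psi(M)=6e^M\big(2X_2(M)-3X_1(M)\big).$$
The power series begin as
$$2e^MX_2=\tfrac32+\tfrac56M+\cdots,\qquad3e^MX_1=\tfrac32-\tfrac34(2\mu-M)+\cdots.$$
Hence $\psi=O(\mu)$ and $\psi'=\frac12+O(\mu)$ on $[0,2\mu]$. Fix a rational $\mu\in(0,1/4]$ small enough that $|\psi|\le1/2$ and $|\psi'|\le3/4$ on this interval. Let $\psi_0$ be a rational within $\epsilon$ of $\psi(\mu)$.

**Bidding space.** Let $\beta=\mu/24$. The bids are $0$, $\beta$ and $2\beta$.

**Valuation distribution.** Every bidder is either *low* or *high*. A low value is uniform on $[0,\beta/2]$, so it must bid $0$.

For each $i\in I$ there is a *standard bidder* and a *balancer*. Each is high with probability $p_i=\mu\pi_i$, and then has a value uniform on $[4\beta,4\beta+\epsilon]$. There is also a *pivot*, who is high with probability $1/2$, and then has a value uniform on $[1/2,1]$.

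**Tie-breaking rule.** In a tie of $i$ and the pivot, $i$ receives $1/2+\hat c_i/6$. In a tie of $i$, $l$ and the pivot, $i$ receives $1/3+\hat a_{il}/6$. In both cases the pivot receives the remainder. All other ties are uniform. The coefficients are as follows.

- A standard bidder has $\hat c_i=\mu c_i-\psi_0$. She has $\hat a_{il}=a_{il}$ if $l$ is standard, and $\hat a_{il}=0$ if $l$ is a balancer.
- A balancer has $\hat c_i=\mu-\psi_0$ and $\hat a_{il}=-1$ for all $l$.

All coefficients lie in $[-1,1]$, so the rule is valid.

**Basic properties.** Fix an $\epsilon$-BNE, with $C$ sufficiently large. A high standard bidder or balancer earns at most $1/n\le\epsilon$ by bidding $0$. By bidding $\beta$ she earns at least $3\beta(1-2\mu)/2\ge3\beta/4$. So she bids $\beta$ or $2\beta$.

With probability at least $2\mu(1-2\mu)\ge\mu$, exactly one non-pivot bidder is high. In that event, the bid $2\beta$ gives the pivot at least $1/3$ more of the item than either lower bid does. It never gives less. Its advantage for a high pivot is thus at least $\mu/6-2\beta=\mu/12>\epsilon$. So a high pivot bids $2\beta$.

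For a non-pivot bidder $i$, let $z_i$ be the probability that she bids $2\beta$, given that she is high. Let $M=\sum_ip_iz_i$, summed over standard bidders and balancers.

Consider the numbers of non-pivot bidders other than $i$ who bid $\beta$ and $2\beta$. The two indicators of bidder $l$ are within total variation $O(p_l^2)$ of independent Poisson variables with the same means. So the two counts are within total variation $O(\epsilon)$ of independent variables $\mathrm{Po}(2\mu-M)$ and $\mathrm{Po}(M)$. Also, $l$ is the only one of these bidders at $2\beta$ with probability $p_lz_l(e^{-M}\pm O(\epsilon))$. Therefore
$$x_i(\beta)=X_1(M)\pm O(\epsilon),$$
$$x_i(2\beta)=X_2(M)+\frac{e^{-M}}{12}\Big(\hat c_i+\sum_{l\ne i}\hat a_{il}p_lz_l\Big)\pm O(\epsilon).$$
For every high value $v$ of bidder $i$, this gives
$$u_i(v,2\beta)-u_i(v,\beta)=\frac{\beta e^{-M}}6\Big[\psi(M)+\hat c_i+\sum_{l\ne i}\hat a_{il}p_lz_l\Big]\pm O(\epsilon).\tag{5}$$

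**Balancing.** For a balancer, the bracket in (5) equals
$$\psi(M)-\psi(\mu)-(M-\mu)\pm O(\epsilon).$$
If $M>\mu$, some balancer has $z_i>0$, because the standard bidders contribute at most $\mu$ to $M$. Her bracket is at most $-(M-\mu)/4+O(\epsilon)$, so the equilibrium condition forces $M-\mu=O(\epsilon)$. If $M<\mu$, some balancer has $z_i<1$, and the same argument gives $\mu-M=O(\epsilon)$.

Hence $\psi(M)=\psi_0\pm O(\epsilon)$. For a standard bidder, the bracket is then $\mu\Phi_i(z)\pm O(\epsilon)$. Since $\mu$ and $\beta$ are constants, the $z_i$ of the standard bidders form an $O(\epsilon)$-solution. ∎

### 4.2 Reduction from variational inequalities

**Lemma 4.2.** *Fix $\kappa\in(0,1)$. Then $\kappa$-VI with $k$ variables reduces in polynomial time to finding a $\xi$-solution of a linear game, where $\xi=\Theta(1/\sqrt k)$. The game has $O(k^2)$ players, all of weight at most $1/k$.*

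*Proof.* After padding with zero rows and columns and halving $\kappa$, we may assume that $k=q-1$, where $q$ is a large power of two. Index the coordinates by $\mathbb F_q\setminus\{0\}$. For each $(a,b)\in\mathbb F_q^2$, form the sign vector $w$ with
$$w_j=(-1)^{\mathrm{Tr}(aj+bj^3)}.$$

We use two standard facts about these $q^2$ vectors, which form a dual BCH code.

- The coordinates of a uniformly chosen $w$ are unbiased and four-wise independent [ABI86].
- Vectors with different indices satisfy $|\langle w,w'\rangle|\le2\sqrt q+1\le4\sqrt k$. This is the Carlitz–Uchiyama bound [MS77].

For $\Delta\in\mathbb R^k$, the first fact gives $\mathbb E\langle w,\Delta\rangle^2=\|\Delta\|^2$ and $\mathbb E\langle w,\Delta\rangle^4\le3\|\Delta\|^4$. By Hölder's inequality,
$$\mathbb E_w|\langle w,\Delta\rangle|\ge\|\Delta\|/2.\tag{6}$$

The game has $k$ *primary* players, with variables $y_j$ and weights $1/(2k)$. It has $q^2$ *relay* players, with variables $z_w$ and weights $1/(2q^2)$. Put
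$$f=2\sqrt k\;\mathbb E_w[(2z_w-1)w]=4\sqrt k\;\mathbb E_w[z_ww],\qquad\Delta=Ay-f.$$
The incentives are
$$\Phi_j=\frac{f_j+d_j}{32\sqrt k},\qquad\Phi_w=\frac{\langle w,\Delta\rangle}{32k}+\frac{\sqrt k}{8q^2}\,z_w.$$
The last term cancels the dependence of $\Phi_w$ on $z_w$, and it is at most $1/k$.

This is a valid linear game. After division by the weights, the coefficient of $z_w$ in $\Phi_j$ has absolute value $1/4$. The coefficients of $y_j$ and $z_{w'}$ in $\Phi_w$ have absolute value at most $1/16$ and $1$, respectively. The constant terms lie in $[-1,1]$.

Take a rational $\xi=\Theta(1/\sqrt k)$ with $1/k\le\xi\le(\kappa/32)^2/\sqrt k$, and consider a $\xi$-solution. If $|\langle w,\Delta\rangle|>64k\xi$, then $2z_w-1$ equals the sign of $\langle w,\Delta\rangle$. In all cases, therefore,
$$(2z_w-1)\langle w,\Delta\rangle\ge|\langle w,\Delta\rangle|-128k\xi.$$
Averaging over $w$ and using (6) gives
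$$\langle f,\Delta\rangle\ge\sqrt k\,\|\Delta\|-256\,\xi k^{3/2}.$$
On the other hand, $\langle Ay,\Delta\rangle\le\sqrt k\,\|\Delta\|$, because $Ay\in[-1,1]^k$. Subtracting gives $\|\Delta\|^2\le256\,\xi k^{3/2}$.

The primary players satisfy $(y_j'-y_j)(f_j+d_j)\le32\xi\sqrt k$ for every $y_j'\in[0,1]$. Hence, for all $y'\in[0,1]^k$,
$$\langle y'-y,Ay+d\rangle\le32\xi k^{3/2}+\sqrt k\,\|\Delta\|\le k\Big(32\xi\sqrt k+16\big(\xi\sqrt k\big)^{1/2}\Big)\le\kappa k.$$

To obtain rational data, round all coefficients toward zero to within $\xi/4$ and ask for a $(\xi/2)$-solution. Any such solution is a $\xi$-solution of the game above. ∎

*Proof of Theorem 1.2.* Lemmas 4.1 and 4.2 reduce $\kappa$-VI in polynomial time to finding an $\epsilon$-BNE with $n=O(k^2)$ and $\epsilon=\Theta(1/\sqrt k)$. An algorithm as in the theorem would solve $\kappa$-VI in time $\mathrm{poly}(L)\cdot2^{O(k^{1-c/2})}$. This contradicts Hypothesis 2.3. ∎

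## 5 PPAD-hardness of relative approximation

We now prove Theorem 1.3. If all $n\ge4$ bidders bid $0$ under a trilateral rule, then value $v$ earns $v/n$, and no bid earns more than $v$. This proves the first claim.

For the second claim, let $\alpha=(1+c)/n$. We use the parameters
$$M=\lceil100n/c\rceil,\qquad p=M^{-8},\qquad\delta=M^{-14}.$$
They satisfy $\alpha\ge100/M$ and $(np)^2\le\delta$.

### 5.1 Construction of first-price auctions

There are three pivots $A_1,A_2,A_3$ and $n-3$ *switches*. A switch $i$ is specified by:

- a set $I_i$ of at most two other switches, its inputs;
- two distinct levels $j_i,k_i\in\{1,2,3\}$;
- a threshold $\theta_i\in\{M^{-1},M^{-3}\}$.

**Bidding space.** The bids are
$$b_0=0,\qquad b_1=\delta,\qquad b_2=\tfrac12-M\delta,\qquad b_3=\tfrac12-M\delta^2.$$

**Valuation distribution.** Every bidder is either low or high. A low value is uniform on $[0,\delta/2]$, so it must bid $0$. A high value is uniform on the interval given below.

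| Bidder | Probability of being high | High values |
|---|---|---|
| $A_1$ | $1-\delta$ | $[1/4,\ 1/3]$ |
| $A_2$ | $1-\delta$ | $[b_2+M\delta/2,\ b_2+3M\delta/4]$ |
| $A_3$ | $1-\delta$ | $[3/4,\ 1]$ |
| switch | $p$ | $[1/2,\ 1/2+M\delta^2]$ |

Since nobody overbids, $A_j$ never bids above $b_j$.

**Tie-breaking rule.** Let $\tau_1=1/2$ and $\tau_2=\tau_3=1/(8M)$.

- In a tie $\{A_j,i\}$ with a switch $i$, the switch receives $\tau_jp\theta_i$ if $j=k_i$, and nothing otherwise. The pivot receives the rest.
- In a tie $\{A_j,i,h\}$ with two switches, $i$ receives $\tau_j$ if $j=j_i$ and $h\in I_i$, and nothing otherwise. The same rule applies to $h$. The pivot receives the rest.
- A tie of at most three bidders that includes at least two pivots goes to the pivot of smallest index.
- All other ties are uniform.

### 5.2 Basic properties

Fix an $\alpha$-relative BNE.

**Lemma 5.1 (Pivots).** *Whenever $A_j$ is high, it bids $b_j$.*

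*Proof.* We eliminate bids in four rounds.

First, let $\pi>0$ be the probability that everyone other than $A_1$ bids $0$. A high value $v$ of $A_1$ earns $v\pi/n$ with $b_0$, and at least $(v-\delta)\pi$ with $b_1$. Since $(1+c)(v-\delta)>v$, it must bid $b_1$.

Second, a high $A_3$ earns at least $(1-np)/4\ge1/8$ with $b_3$. With a bid of at most $b_1$, it can win only if $A_1$ is low or some switch is high. This has probability at most $\delta+np<\alpha/8$. So a high $A_3$ bids at least $b_2$.

Third, a high $A_2$ wins with $b_2$ whenever $A_3$ and all switches are low. It thereby earns at least $M\delta^2/4$. With a lower bid, it can win only if $A_3$ is low and, in addition, either $A_1$ is low or at least two switches are high. This has probability at most
$$\delta\big(\delta+(np)^2\big)\le2\delta^2<\alpha M\delta^2/4.$$
So a high $A_2$ bids $b_2$.

Finally, $A_3$ can now win with $b_2$ only if $A_2$ is low or some switch is high. As in the second round, this excludes $b_2$. ∎

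For a switch $i$, let $z_i(j)$ be the probability that it bids $b_j$, given that it is high. Let $y_i=\sum_{h\in I_i}z_h(j_i)$.

**Lemma 5.2 (Switches).** *If $y_i\ge M\theta_i$, then $z_i(j_i)=1$. If $y_i\le\theta_i/M$, then $z_i(k_i)=1$.*

*Proof.* Define $\varphi(j_i)=y_i$ and $\varphi(k_i)=\theta_i$, and let $\varphi(j)=0$ for the other $j\in\{0,1,2,3\}$. We claim that every high value $v$ of $i$ satisfies
$$\frac{\varphi(j)}2\le\frac{u_i(v,b_j)}{p\delta^2/8}\le2\varphi(j)+M^{-4}.\tag{7}$$

For $j=0$, winning requires all pivots to be low. So $u_i(v,0)\le\delta^3$, and (7) holds.

For $j\ge1$, winning requires the pivots of index above $j$ to be low, which has probability $\delta^{3-j}$. Condition on this event. Except with probability at most $\delta+(np)^2\le2\delta$, the pivot $A_j$ is high and at most one other switch is high. In that case, $i$ can receive only the shares in the first two items of the rule. Since $(1-\delta)(1-p)^n\ge1/2$, its conditional winning probability lies in
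$$\big[\tfrac12\tau_jp\,\varphi(j),\ \ \tau_jp\,\varphi(j)+2\delta\big].$$

The margin $v-b_j$ lies in $[w_j,2w_j]$, where $(w_1,w_2,w_3)=(1/4,\,M\delta,\,M\delta^2)$. For each $j$,
$$w_j\delta^{3-j}\tau_j=\delta^2/8\qquad\text{and}\qquad w_j\delta^{3-j}\le M\delta^2.$$
Multiplying these estimates gives (7), because the additive error is at most $32M\delta/p\le M^{-4}$.

If $y_i\ge M\theta_i$, the normalized utility of level $j_i$ is at least $M\theta_i/2$, and that of every other bid is at most $3\theta_i$. If $y_i\le\theta_i/M$, the normalized utility of level $k_i$ is at least $\theta_i/2$, and that of every other bid is at most $3\theta_i/M$. In both cases, every other bid earns at most a fraction $6/M<\alpha$ of the optimum, so it is not used. ∎

### 5.3 Reduction from Pure-Circuit

**Definition 5.3 (Pure-Circuit).** An instance has a set of nodes and a set of gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following conditions.

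- **NOR**, with inputs $u,v$ and output $w$. If both inputs are $0$, then $w=1$. If some input is $1$, then $w=0$.
- **PURIFY**, with input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If $u\in\{0,1\}$, then both outputs equal $u$.

**Theorem 5.4 ([DFHM22]).** *Pure-Circuit is PPAD-complete.*

*Proof of Theorem 1.3.* Create one switch for each node and two auxiliary switches for each NOR gate. Decode a node $u$ as $1$ if $z_u(1)=1$, as $0$ if $z_u(1)=0$, and as $\bot$ otherwise. We describe a switch by the tuple $(I_i,j_i,k_i,\theta_i)$, and use Lemma 5.2 throughout.

For a NOR gate with inputs $u,v$, output $w$ and auxiliary switches $w',w''$, take
$$w':(\{u,v\},1,2,M^{-1}),\qquad w'':(\{w'\},2,3,M^{-1}),\qquad w:(\{w''\},3,1,M^{-1}).$$
If some input is $1$, then $w',w'',w$ use levels $1,3,3$, so $w$ decodes to $0$. If both inputs are $0$, they use levels $2,2,1$, so $w$ decodes to $1$.

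For a PURIFY gate with input $u$ and outputs $v,w$, take
$$v:(\{u\},1,2,M^{-1}),\qquad w:(\{u\},1,2,M^{-3}).$$
If $z_u(1)\le M^{-2}$, then $v$ decodes to $0$. If $z_u(1)\ge M^{-2}$, then $w$ decodes to $1$. If $z_u(1)\in\{0,1\}$, both outputs copy it.

Every $\alpha$-relative BNE thus decodes to a solution. The auction is constructed in polynomial time, and the $z_u(1)$ are computed exactly from the thresholds of the strategies. ∎
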